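\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\comp}{{\rm c}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}

\title{Nonparametric Different-Feature Selection in Total Variation\\via a Unique Continuation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different-feature selection asks for a smallest set of features whose removal makes two sampled distributions equal.
Existing nonparametric guarantees concern pairs of features, linear projections or kernel distances, so the joint distributions of the retained features may still be far apart.
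We give a guarantee for the joint distributions and determine its cost.
Suppose that $s$ of $D$ discrete features have changed, and that both distributions are spectrally independent with conditional probabilities bounded from below.
Hidden variables and interactions of every order are allowed.
We show that $D^{O(\log(s/\epsilon))}$ samples suffice to remove at most $s$ features so that the rest are $\epsilon$-close in total variation, once an arbitrarily small fixed fraction of them is dropped at random.
The exponent is optimal up to a constant factor for every $s$, and $\exp(D^{\Omega(1)})$ samples are needed without the dropout or without spectral independence.
The upper bound extends to real-valued features with the exponent squared.
It rests on a new inequality: if two such distributions share their marginals of order $r$, then dropout contracts their Kullback--Leibler divergence by a factor $e^{-\Omega(r)}$, in any dimension.
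\end{abstract}

\section{Introduction}

When two datasets differ, one wants to know which features are responsible.
The features may be sensors read before and after a fault, or genes measured in two populations.
\citet{hara2017} call this task \emph{different-feature selection}.
Given samples from distributions $p$ and $q$ on $D$ features, the goal is to find a small set $S^*$ outside which the joint distributions agree.

Their method compares all marginals of order at most two by a Kolmogorov--Smirnov (KS) statistic and then solves a sparsest $k$-subgraph problem.
It is consistent when these marginals identify $S^*$.
They point out that a change can be invisible in every pair of features, and argue that such changes should be negligible.
They prove that this cannot happen for Gaussian distributions.

Other methods measure the difference in other ways.
\citet{mueller2015} use sparse linear projections, and \citet{wang2023} and \citet{mitsuzawa2023} use kernel distances.
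\citet{kulinski2020} compare conditional distributions under a fitted model, and \citet{barrabes2023} repeatedly remove the features on which a classifier relies.
A user who goes on to work with the retained features would like a stronger conclusion, namely that \emph{no} test can tell the two distributions apart on them.
This is a bound in total variation.
To our knowledge, none of these methods is known to provide it from subexponentially many samples without a parametric model.

In this paper, we determine the sample complexity of such a guarantee for weakly dependent features.
We assume spectral independence and bounded conditional densities, but no graph, no parametric form and no limit on the order of interactions.
We measure total variation after each feature has been dropped with a small fixed probability $\delta$, and we prove that the problem is infeasible at $\delta=0$.

Our contributions are as follows.
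First, we prove that low-order marginals control the joint distribution (Theorem~\ref{th:local}).
For any two distributions in the class and any $r$,
\begin{align*}
\KL_\delta(p\|q)\le Ce^{-cr}\,\KL(p\|q)+CD^r\max_{|U|\le r}\KL(p_U\|q_U),
\end{align*}
where $\KL_\delta$ is the Kullback--Leibler (KL) divergence after dropout and $c,C$ do not depend on $D$.
If $s$ features have changed, marginals of order $O(\log(s/\epsilon))$ therefore reveal every difference that retains size $\epsilon$ after dropout.
This order is sharp.
It gives a precise sense in which high-order changes are negligible beyond the Gaussian case.
The recent low-degree theory of \citet{cgmv2026} yields an order at best linear in $s$, and hence exponential cost when many features change.

Second, we show that the minimax sample size for discrete features is
\begin{align*}
D^{\Theta(\log(s/\epsilon))}
\end{align*}
(Theorems~\ref{th:main} and~\ref{th:lower}).
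At fixed accuracy, this is polynomial for a bounded number of changed features and quasi-polynomial for any number.
It is attained by a hypergraph version of the estimator of Hara et al.
This estimator recovers $S^*$ exactly whenever $S^*$ is unique and $\epsilon$ is below its margin.
A greedy variant runs in time $D^{O(\log(s/\epsilon))}$ and removes $O(s\log(s/\epsilon))$ features.

\paragraph{Notation:}
We write $[D]=\{1,\ldots,D\}$ and $S^\comp=[D]\setminus S$.
For $T\subseteq[D]$, $\bm{x}_T$ is the subvector on $T$ and $p_T$ is its marginal distribution under $p$.
Total variation distance is denoted by $\TV$, and logarithms are natural.
Throughout, $D\ge2$, $\kappa\ge1$, $B\ge2$ and $\epsilon\in(0,1/2]$.
Unless stated otherwise, $\delta\in(0,1/2]$.
Constants in $O(\cdot)$ may depend on $\kappa$, $B$, $\delta$ and the size of a finite alphabet.

\section{Preliminaries}

Each feature takes values in a space $\cX$ with uniform probability measure $\lambda$, and densities are taken with respect to products of $\lambda$.
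Let $\mathcal{G}=\{1/A,2/A,\ldots,1\}$.
For \emph{discrete} features, $\cX=\mathcal{G}$ and $A$ is the alphabet size.
For \emph{real-valued} features, $\cX=[0,1]$ and $A$ is a grid size that we choose.

\paragraph{Dropout distances:}
Let $T$ contain each feature independently with probability $1-\delta$, and define
\begin{align*}
\TV_\delta(p,q):=\E_T\,\TV(p_T,q_T),\qquad \KL_\delta(p\|q):=\E_T\,\KL(p_T\|q_T).
\end{align*}
These are the total variation and the KL divergence between the two laws of $(T,\bm{x}_T)$.
Hence they do not increase when features are removed, and Pinsker's inequality gives $\TV_\delta^2\le\KL_\delta/2$.
Moreover, $\TV_\delta(p,q)=0$ only if $p=q$.
If $\TV_\delta(p,q)\le\epsilon$, then discarding a random $\delta$-fraction of the features leaves a set on which the ordinary total variation is at most $10\epsilon$, with probability at least $0.9$.

\paragraph{Weak dependence:}
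Let $\cW(\kappa,B)$ be the class of distributions with the following two properties.
\begin{itemize}
\item[(A1)] For every $T$, almost every $\bm{x}_T$ and all square-integrable functions $f_i$,
\begin{align*}
\Var\Big(\sum_{i\notin T}f_i(x_i)\,\Big|\,\bm{x}_T\Big)\le\kappa\sum_{i\notin T}\Var\big(f_i(x_i)\mid\bm{x}_T\big).
\end{align*}
\item[(A2)] The conditional density of each feature given all the others lies in $[1/B,B]$.
\end{itemize}
Condition (A1) is spectral independence \citep{alo2020} in its variance form.
By averaging, (A2) also holds when we condition on any subset of the other features.
To estimate marginals of real-valued features, we also use the following condition.
\begin{itemize}
\item[(A3)] The log-density is $(\log B)$-Lipschitz in each coordinate.
\end{itemize}

Condition (A1) holds whenever all conditional distributions satisfy the Poincar\'e inequality $\Var(h)\le\kappa\sum_i\E\Var(h\mid\bm{x}_{\{i\}^\comp})$, as one sees by taking $h$ additive.
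Thus the class contains, for example, Ising models with bounded fields and bounded absolute row sums whose interaction spectrum lies in an interval of fixed length less than one \citep{ekz2022}.
The class is closed under marginalization, so hidden variables are allowed, and under independent products.
It is also nonparametric: multiplying a density by an \emph{arbitrary} function with values in $[1,L]$, and normalizing, increases $\kappa$ and $B$ by a factor of at most $L$.

\section{Problem Definition}

Let $S^*$ be a set of smallest size such that $p_{{S^*}^\comp}=q_{{S^*}^\comp}$.
Such a set meets both conditions in Problem~1 of \citet{hara2017}.
We do not assume that it is unique.

\begin{problem}[Different-Feature Selection in Total Variation]
\label{prob}
We are given $N$ i.i.d.\ samples from $p$, $M\le N$ i.i.d.\ samples from $q$, and a bound $s\ge\max\{1,|S^*|\}$.
Find a set $S$ such that
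\begin{align}
|S|\le|S^*|\qquad\text{and}\qquad\TV_\delta(p_{S^\comp},q_{S^\comp})\le\epsilon.
\label{eq:goal}
\end{align}
\end{problem}
If nothing is known about $|S^*|$, one can take $s=D$.

\section{Proposed Problem Formulation}

\subsection{The KS-Hypergraph}

For $U\subseteq[D]$, define the KS statistic on the grid by
\begin{align*}
H_U:=\max_{\bm{a}\in\mathcal{G}^U}\big|{\Pr}_p(\bm{x}_U\le\bm{a})-{\Pr}_q(\bm{x}_U\le\bm{a})\big|,
\end{align*}
and let $\hat H_U$ be its empirical version.
Given an order $r$ and a threshold $\tau$, the \emph{edges} of the KS-hypergraph are the sets $U$ with $1\le|U|\le r$ and $\hat H_U>\tau$.
Our estimator is
\begin{align}
\hat S\in\mathop{\rm argmin}\,\{|S|:S\text{ meets every edge}\}.
\label{eq:est}
\end{align}
Its complement is a largest set of features that contains no edge.
This is a thresholded hypergraph form of the sparsest $k$-subgraph problem, in which $k$ is chosen by the data.

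\subsection{The Required Order}

The estimator only examines small sets of features.
The next theorem shows that this is enough.
It needs no smoothness.
All proofs are in Appendix~\ref{sec:proof}.

\begin{theorem}[Low-order marginals control the joint distribution]
\label{th:local}
Let $c=(\delta/8)^{2\kappa+1}$.
There is $C=C(\kappa,B,\delta)\ge1$ such that, for all $p,q\in\cW(\kappa,B)$ on any number $n$ of features and every integer $r\ge1$,
\begin{align}
\KL_\delta(p\|q)\le Ce^{-cr}\,\KL(p\|q)+Cn^r\max_{|U|\le r}\KL(p_U\|q_U).
\label{eq:local}
\end{align}
\end{theorem}

To prove it, we reveal the features of a sample one at a time.
Draw $\bm{x}$ from a distribution $\mu$ on $\cX^n$, and independently order the features uniformly at random.
Let $Y_t=(T,\bm{x}_T)$, where $T$ is the set of the first $t$ features.
Fix a separable real Hilbert space $\cH$ with norm $|\cdot|$.
Let $\cH_t$ be the space of $\cH$-valued functions of $Y_t$, with norm $\|g\|^2=\E|g(Y_t)|^2$.
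Define $\sP:\cH_{t+1}\to\cH_t$ by $(\sP g)(Y_t)=\E[g(Y_{t+1})\mid Y_t]$.
We call a sequence $w_t\in\cH_t$ a \emph{$\beta$-near-martingale} if
\begin{align}
\|\sP w_{t+1}-w_t\|\le\frac{\beta}{n-t}\,\|w_t\|\qquad(0\le t<n).
\label{eq:near}
\end{align}
The first lemma says that a near-martingale that is tiny during the first $r$ steps stays small until almost all features have been revealed.

\begin{lemma}[Unique continuation]
\label{lem:uc}
Let $\mu$ satisfy {\rm (A1)}, and let $(w_t)$ be a $\beta$-near-martingale.
Put $\Gamma=(8/\delta)^{2\kappa}$, $\Lambda=(8/\delta)^{4\beta}$ and $r_0=32\Gamma(1+\beta^2)/\delta$.
For integers $r,t,t'$ with $r_0\le r\le n$, $0\le t\le(1-\delta/2)n$ and $(1-\delta/4)n\le t'\le(1-\delta/8)n$,
\begin{align*}
\|w_t\|^2\le\Lambda e^{-cr}\|w_{t'}\|^2+\Lambda n^{r-1}\max_{u<r}\|w_u\|^2 .
\end{align*}
\end{lemma}

The obvious sequence to use is the centered likelihood ratio.
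It is an exact martingale, but its norm can be exponential in $|S^*|$.
We use instead the difference between the predictions that $p$ and $q$ make for the unrevealed features.
Its squared norm is governed by the KL divergence, which is only $O(|S^*|)$.
For $y=(T,\bm{x}_T)$ and $i\notin T$, let $p_i^y$ and $q_i^y$ be the conditional densities of $x_i$ given $y$.
Take $\cH=L^2(\lambda)^n$ and
\begin{align}
w_t(y)_i:=\begin{cases}p_i^y-q_i^y,&i\notin T,\\0,&i\in T.\end{cases}
\label{eq:w}
\end{align}

\begin{lemma}[Drift of the prediction difference]
\label{lem:drift}
Let $p,q\in\cW(\kappa,B)$ and $\mu=p$.
Then (\ref{eq:w}) is a $\kappa B$-near-martingale.
\end{lemma}

The spectral independence of $p$ is used in Lemma~\ref{lem:uc}, and that of $q$ in Lemma~\ref{lem:drift}.

\section{Solution Algorithms}
\label{sec:alg}

There are at most $(DA)^r$ pairs $(U,\bm{a})$, so the KS-hypergraph can be built in $O(rN(DA)^r)$ time.
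Problem (\ref{eq:est}) is then a hitting set problem, for which we use two standard algorithms.
The bounds below assume that $S^*$ meets every edge.
We will see that this holds with high probability for arbitrary $p$ and $q$.

\subsection{The Exact Method}

Pick an edge that is not yet met, and branch over its at most $r$ features.
Increasing the depth of this search until it succeeds finds $\hat S$ in $r^{|S^*|}D^{O(r)}$ time.

\subsection{The Greedy Method}

Start from $\tilde S=\emptyset$.
While some edge is disjoint from $\tilde S$, add all of its features to $\tilde S$.
This takes $D^{O(r)}$ time.
The chosen edges are disjoint and each meets $S^*$, so $|\tilde S|\le r|S^*|$.

\section{Theoretical Analysis}

With $c$ and $C$ from Theorem~\ref{th:local}, we set
\begin{align}
r=\Big\lceil\frac1c\log\frac{2Cs\log B}{\epsilon^2}\Big\rceil,\qquad
\xi=\frac{\epsilon^2}{2C(B^2D)^r},\qquad
\tau=\frac{\xi}{2(2A)^r}.
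\label{eq:par}
\end{align}
For real-valued features we take $A=\lceil4r\log B/\xi\rceil$.

\begin{theorem}[Upper bound]
\label{th:main}
Let $p,q\in\cW(\kappa,B)$, and assume that both satisfy {\rm (A3)} if the features are real-valued.
With probability at least $1-4(DA)^r\exp(-M\tau^2/2)$, the set $\hat S$ solves Problem~\ref{prob}, and the greedy set satisfies $|\tilde S|\le r|S^*|$ and $\TV_\delta(p_{\tilde S^\comp},q_{\tilde S^\comp})\le\epsilon$.
In particular, failure probability $\alpha\le1/2$ is attained with
\begin{align*}
M=D^{O(\log(s/\epsilon))}\log\frac1\alpha\quad\text{(discrete)},\qquad
M=D^{O(\log^2(s/\epsilon))}\log\frac1\alpha\quad\text{(real-valued)}.
\end{align*}
\end{theorem}

For exact recovery, define the margin
\begin{align*}
\eta:=\min\{\TV_\delta(p_{S^\comp},q_{S^\comp}):|S|\le|S^*|,\ S\ne S^*\}.
\end{align*}
It is positive if and only if $S^*$ is unique.
No separate condition on low-order marginals is needed.

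\begin{corollary}[Consistency of $\hat S$]
\label{cor:exact}
If $\epsilon<\eta$ in Theorem~\ref{th:main}, then $\hat S=S^*$ with the stated probability.
\end{corollary}

If the measurements are themselves noisy, the guarantee holds with no dropout.

\begin{corollary}[Noisy features]
\label{cor:noise}
Let $p^\circ,q^\circ$ satisfy the assumptions of Theorem~\ref{th:main}.
Let $p,q$ arise from them by replacing each feature, independently with probability $\delta$, by a fresh draw from $\lambda$.
Then Theorem~\ref{th:main} holds for $p,q$ with $\tau/3^r$ in place of $\tau$ and $\TV$ in place of $\TV_\delta$.
\end{corollary}

We next show that the exponent is optimal, even if $p$ is known and far more than $|S^*|$ features may be removed.
Call an estimator \emph{successful} on a family of pairs $(p,q)$ if, for each pair, it returns with probability at least $2/3$ a set $S$ with $|S|\le D^{1/6}|S^*|$ and $\TV_\delta(p_{S^\comp},q_{S^\comp})\le\epsilon$.

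\begin{theorem}[Lower bound]
\label{th:lower}
There are absolute constants $c_0,\epsilon_0,D_0>0$ such that the following hold for binary features, $D\ge D_0$, $1\le s\le D$, $\epsilon\le\epsilon_0$, $0\le\delta\le1/2$ and any $N$.
\begin{itemize}
\item[(a)] An estimator that is successful on all $p,q\in\cW(3,2)$ with $|S^*|\le s$ needs
\begin{align*}
M\ge D^{\,c_0\min\{\delta^{-1}\log(s/\epsilon),\ D^{1/8}\}}.
\end{align*}
For $\delta=0$, the minimum is read as $D^{1/8}$.
\item[(b)] An estimator that is successful on all $p,q$ satisfying {\rm (A2)} with $B=2$ and $|S^*|\le1$ needs $M\ge\exp(c_0D^{1/8})$.
\end{itemize}
\end{theorem}

Fix $\delta>0$, $\kappa\ge3$ and $B\ge2$.
For binary features, Theorems~\ref{th:main} and~\ref{th:lower} show that the minimax sample size of Problem~\ref{prob} is $D^{\Theta(\log(s/\epsilon))}$, for all $1\le s\le D$ and $\exp(-D^{1/8})\le\epsilon\le\epsilon_0$.
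It becomes at least $\exp(D^{\Omega(1)})$ if either the dropout or (A1) is omitted, even when a single feature has changed.

When few features have changed, we need no assumption on them at all.

\begin{theorem}[Arbitrary changes]
\label{th:arb}
Let the features be discrete, and assume only that the common marginal $p_{{S^*}^\comp}$ satisfies {\rm (A1)}.
For suitable $r=O(s+\log(1/\epsilon))$ and $\tau=D^{-O(r)}$, the set $\hat S$ solves Problem~\ref{prob} with probability at least $1-\alpha$ from $M=D^{O(s+\log(1/\epsilon))}\log(1/\alpha)$ samples, for any $\alpha\le1/2$.
\end{theorem}

\section{Relation to Current Methods}

\paragraph{Pairwise statistics:}
The method of \citet{hara2017} works at order $r=2$, and it is far cheaper than ours when pairs identify $S^*$.
The next proposition shows that, in general, the order must grow like $\log(s/\epsilon)$, however many samples are available.

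\begin{proposition}
\label{prop:order}
If $s(r+1)\le D$, there are $p,q\in\cW(3,2)$ with $|S^*|=s$ whose marginals of order $r$ all agree, and yet $\TV_\delta(p,q)\ge1-\exp(-s(1-\delta)^{r+1}/40)$.
\end{proposition}

\paragraph{Low-degree theory for one distribution:}
\citet{cgmv2026} assume a Poincar\'e inequality for all conditional distributions.
They show that dropout damps a function orthogonal to polynomials of degree less than $r$, at a rate that is stretched exponential in $r$ in general and exponential for many graphical models.
\citet{gotlib2022} study related functions on high-dimensional expanders.
The case $\beta=0$ of Lemma~\ref{lem:uc} is an estimate of this kind, and we claim no novelty for it.
Theorem~\ref{th:arb}, with its order linear in $s$, is what that case gives.
The new steps are Lemma~\ref{lem:drift} and the case $\beta>0$, which together reduce the order from $s$ to $\log s$.

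\paragraph{Gaussian noise:}
The closest analogue of Theorem~\ref{th:local} is due to \citet{baliga2026}, building on \citet{klartag2023}.
It concerns two densities on $\mathbb{R}^D$ with bounded log-Hessians and bounded posterior covariances.
If they share $r$ moments, added Gaussian noise damps their KL divergence at a rate proportional to $r$.
That result suggested the logarithmic order to us.
Its proof moves one density along the gradient of the log-likelihood ratio, a step that is unavailable for discrete features and for dropout.
The lower bounds there also use random polynomials, as ours do.

\paragraph{Proof technique:}
The proof of Lemma~\ref{lem:uc} is a discrete form of the frequency method for unique continuation in evolution equations \citep{agmon1967,poon1996}.
Its input is the comparison of up and down walks due to \citet{kaufman2018} and \citet{alev2020}, which we reprove as Lemma~\ref{lem:updown}.

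\section{Conclusion}

We showed that different-feature selection under weak dependence admits a guarantee in total variation after dropout, and that its sample complexity for discrete features is $D^{\Theta(\log(s/\epsilon))}$.
The reason is that a difference which survives dropout must already appear in marginals of logarithmic order.

The result is theoretical, and its constants are large.
Our upper bound depends polynomially on $1/\delta$ in the exponent, while the lower bound is linear.
For real-valued features, we do not know whether the squared logarithm is needed.
Data driven by a few strong latent factors violate (A1) and are not covered.

\appendix
\section{Proofs of the Theorems}
\label{sec:proof}

\subsection{Preliminaries}

Let $\sU:\cH_t\to\cH_{t+1}$ be the adjoint of $\sP$.
Thus $(\sU g)(y)$ is the average of $g$ over the $t+1$ ways of hiding one revealed feature of $y$.

\begin{lemma}
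\label{lem:updown}
Let $\mu$ satisfy {\rm (A1)}, $1\le t<n$ and $\gamma_t=(\kappa-1)/(n-t)$.
For every $g\in\cH_t$,
\begin{align*}
(t+1)\big(\|g\|^2-\|\sU g\|^2\big)\ge(1-\gamma_t)\,t\,\big(\|g\|^2-\|\sP g\|^2\big).
\end{align*}
\end{lemma}
\paragraph{Proof}
Write $y+i$ for $y$ with $x_i$ also revealed.
Expanding the square gives
\begin{align}
(t+1)\|\sU g\|^2=\|g\|^2+t\,\E\langle g(Y_{t-1}+i),g(Y_{t-1}+j)\rangle,
\label{eq:expand}
\end{align}
where $(i,j)$ is a uniform pair of distinct features among the $k=n-t+1$ unrevealed ones.
Condition on $Y_{t-1}=y$, and put $\bar g=(\sP g)(y)$ and $g_i(x_i)=g(y+i)-\bar g$.
Then $\sum_ig_i$ has mean zero.
Applying (A1) to each coordinate in an orthonormal basis of $\cH$ gives $\E|\sum_ig_i|^2\le\kappa\sum_i\E|g_i|^2$.
The conditional expectation of the inner product in (\ref{eq:expand}) is therefore
\begin{align*}
|\bar g|^2+\frac{\E|\sum_ig_i|^2-\sum_i\E|g_i|^2}{k(k-1)}\le|\bar g|^2+\gamma_t\cdot\frac1k\sum_i\E|g_i|^2 .
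\end{align*}
The average of the right side over $y$ is $\|\sP g\|^2+\gamma_t(\|g\|^2-\|\sP g\|^2)$.
Substituting this in (\ref{eq:expand}) proves the claim.
\hfill$\Box$

\begin{lemma}
\label{lem:sample}
For arbitrary $p,q$, with probability at least $1-4(DA)^r\exp(-M\tau^2/2)$, both of the following hold.
The set $S^*$ meets every edge.
For every non-edge $U$ with $|U|\le r$, the distributions of the grid cell of $\bm{x}_U$ under $p$ and $q$ are within $(2A)^r\tau$ in total variation.
\end{lemma}
\paragraph{Proof}
By Hoeffding's inequality and a union bound, with the stated probability all empirical distribution functions of order at most $r$ are within $\tau/2$ of their means at all grid points.
Then $|\hat H_U-H_U|\le\tau$.
A set disjoint from $S^*$ has $H_U=0$, so it is not an edge.
A non-edge has $H_U\le2\tau$.
It has at most $A^r$ cells, and the probability of each is a signed sum of at most $2^r$ values of the distribution function.
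Hence the total variation is at most $\frac12A^r\cdot2^r\cdot2\tau$.
\hfill$\Box$

\medskip
For the lower bounds, we write binary features as $\pm1$.
A \emph{perturbed block} consists of a \emph{label} $x_0$ and \emph{context} features $\bm{x}'$, with density $1+\frac12x_0f(\bm{x}')$, where $|f|\le1$.
Let $W_r(f)$ be the sum of the squared Fourier coefficients of $f$ of degree $r$.

\begin{lemma}
\label{lem:block}
Let $p$ be uniform, and let $q$ be a product of perturbed blocks and uniform features.
Then $p,q\in\cW(3,2)$, and they agree outside the labels.
If a set $V$ contains $\ell$ whole blocks with $W_r(f)\ge W$, then for $0\le\delta\le1/2$,
\begin{align*}
\TV_\delta(p_V,q_V)\ge1-\exp\big(-\ell W(1-\delta)^{r+1}/40\big).
\end{align*}
\end{lemma}
\paragraph{Proof}
Any conditional distribution $\nu$ of a block has density in some interval $[a,3a]$ with $a>0$.
Therefore
\begin{align*}
\Var_\nu\Big(\sum_if_i\Big)\le3a\sum_i\Var_\lambda(f_i)\le3\sum_i\Var_\nu(f_i).
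\end{align*}
Variances add over blocks, which gives (A1).
The conditional density of one feature given the others lies in $[1/2,3/2]$, which gives (A2).
Summing out a label leaves the uniform distribution.

After dropout, the likelihood ratio of a block is $1+u$.
Here $u=\frac12x_0\E_p[f\mid\bm{x}_T]$ if the label survives, and $u=0$ otherwise.
Under $p$ we have $|u|\le1/2$ and $\E u=0$, and Parseval's identity gives $\E u^2\ge\frac14(1-\delta)^{r+1}W_r(f)$.
The Hellinger affinity of the block is thus
\begin{align*}
\E\sqrt{1+u}=1-\frac12\,\E\frac{u^2}{(1+\sqrt{1+u})^2}\le1-\frac{\E u^2}{10}.
\end{align*}
Affinities multiply over blocks, and total variation is at least one minus the affinity.
\hfill$\Box$

\subsection{Proofs}

\paragraph{Proof of Lemma~\ref{lem:uc}: }
Put $J_u=\|w_u\|^2$ and $\beta_u=\beta/(n-u)$.
For $u<t'$ we have $n-u\ge\delta n/8\ge4\Gamma(1+\beta^2)$, so $\beta_u,\gamma_u\le1/2$.
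Also, $\sum_{u<t'}(n-u)^{-1}\le\log(8/\delta)$ and $\sum_{u<t'}(n-u)^{-2}\le8/(\delta n)$.
Since $1+x\le(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
\begin{align}
\prod_{u<t'}\frac1{1-\gamma_u}\le\Gamma,\quad
\prod_{u<t'}(1+\beta_u)^2\le\prod_{u<t'}\frac1{(1-\beta_u)^2}\le\Lambda,\quad
\sum_{u<t'}(u+1)\beta_u^2\le\frac{8\beta^2}{\delta}.
\label{eq:sums}
\end{align}
For $u\ge1$ with $J_u>0$, define the \emph{frequency}
\begin{align*}
F_u:=u\big(1-\|\sP w_u\|^2/J_u\big)\in[0,u].
\end{align*}
Let $u<t'$.
By (\ref{eq:near}), $J_u>0$ implies $\sP w_{u+1}\ne0$, and so $J_{u+1}>0$.
Whenever $J_{u+1}>0$, (\ref{eq:near}) also gives
\begin{align}
(1-\beta_u)^2J_u\le\Big(1-\frac{F_{u+1}}{u+1}\Big)J_{u+1}\le(1+\beta_u)^2J_u .
\label{eq:growth}
\end{align}

\emph{Step 1: the frequency is almost monotone.}
Let $1\le u<t'$ and $J_u>0$.
By (\ref{eq:near}), the distance from $w_u$ to the line spanned by $\sP w_{u+1}$ is at most $\beta_u\|w_u\|$.
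The Pythagorean theorem, adjointness and the Cauchy--Schwarz inequality give
\begin{align*}
(1-\beta_u^2)\,J_u\,\|\sP w_{u+1}\|^2\le\langle w_u,\sP w_{u+1}\rangle^2=\langle\sU w_u,w_{u+1}\rangle^2\le\|\sU w_u\|^2J_{u+1}.
\end{align*}
Hence $\|\sU w_u\|^2/J_u\ge1-F_{u+1}/(u+1)-\beta_u^2$.
Lemma~\ref{lem:updown} with $g=w_u$ now yields
\begin{align*}
(1-\gamma_u)F_u\le F_{u+1}+(u+1)\beta_u^2 .
\end{align*}
The drift enters only through its square, which is why the errors have a sum that is bounded independently of $n$.
Iterating and using (\ref{eq:sums}), we obtain
\begin{align}
F_u\le\Gamma\,(F_v+8\beta^2/\delta)\qquad\text{if }1\le u\le v\le t'\text{ and }J_u>0 .
\label{eq:mono}
\end{align}

\emph{Step 2: a dichotomy.}
The claim is trivial if $t<r$ or $J_t=0$.
Assume therefore that $t\ge r$ and $J_t>0$, so that $J_t,\ldots,J_{t'}$ are all positive.

Suppose first that $F_v\ge r/(2\Gamma)$ for all $t<v\le t'$.
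Since $t'-t\ge\delta n/4$ and $c=\delta/(8\Gamma)$, the left inequality in (\ref{eq:growth}) gives
\begin{align*}
J_t\le\Lambda\exp\Big(-\frac{r(t'-t)}{2\Gamma n}\Big)J_{t'}\le\Lambda e^{-cr}J_{t'} .
\end{align*}

Suppose instead that $F_v<r/(2\Gamma)$ for some $t<v\le t'$.
By (\ref{eq:mono}) and $r\ge r_0$, every $1\le u\le t$ with $J_u>0$ has $F_u\le r/2+r/4\le r-1$.
If also $u\ge r$, the right inequality in (\ref{eq:growth}) gives
\begin{align*}
J_{u-1}\ge(1+\beta_{u-1})^{-2}\Big(1-\frac{r-1}{u}\Big)J_u>0 .
\end{align*}
We may thus apply this for $u=t,t-1,\ldots,r$ in turn.
Since $\prod_{u=r}^t(1-\frac{r-1}u)=\binom t{r-1}^{-1}$, we get $J_t\le\Lambda\binom t{r-1}J_{r-1}\le\Lambda n^{r-1}J_{r-1}$.
\hfill$\Box$

\paragraph{Proof of Lemma~\ref{lem:drift}: }
By (A2), $p$ and $q$ have the same null sets.
Fix $y=(T,\bm{x}_T)$ with $|T|=t$, and write $v_i=p_i^y-q_i^y$.
Below, indices range over $T^\comp$, and $\E$ is expectation under $q$ conditioned on $y$.
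Put $h_j=v_j/q_j^y$ and $h=\sum_jh_j(x_j)$.
Each $h_j$ has mean zero.

Suppose that the next feature revealed is $j\ne i$.
Its value has density $p_j^y=q_j^y+v_j$.
The law of total probability, for $p$ and for $q$, and then Bayes' rule give
\begin{align*}
\int\big(p_i^{y+j}-q_i^{y+j}\big)\,p_j^y(x_j)\,d\lambda(x_j)
=v_i-\int q_i^{y+j}\,v_j(x_j)\,d\lambda(x_j)
=v_i-q_i^y\,\E[h_j\mid x_i].
\end{align*}
If $j=i$, the $i$-th component of $w_{t+1}$ is zero, and so is $v_i-q_i^y\,\E[h_i\mid x_i]$.
Averaging over $j$, we obtain
\begin{align}
(\sP w_{t+1}-w_t)(y)_i=-\frac{q_i^y\,g_i}{n-t},\qquad g_i:=\E[h\mid x_i].
\label{eq:drift}
\end{align}
The components in $T$ vanish.
By the Cauchy--Schwarz inequality and (A1) for $q$,
\begin{align*}
\sum_i\E g_i^2=\E\Big[h\sum_ig_i\Big]\le\Big(\E h^2\cdot\kappa\sum_i\E g_i^2\Big)^{1/2}.
\end{align*}
Hence $\sum_i\E g_i^2\le\kappa\,\E h^2\le\kappa^2\sum_j\E h_j^2$, where we used (A1) again.
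By (A2),
\begin{align*}
\sum_i\int(q_i^yg_i)^2d\lambda\le B\sum_i\E g_i^2\le B\kappa^2\sum_j\int\frac{v_j^2}{q_j^y}\,d\lambda\le B^2\kappa^2|w_t(y)|^2 .
\end{align*}
Combining this with (\ref{eq:drift}) and averaging over $y$ under $p$ proves the claim.
\hfill$\Box$

\paragraph{Proof of Theorem~\ref{th:local}: }
Take $\beta=\kappa B$ in Lemma~\ref{lem:uc}.
We will choose $C\ge e^{cr_0}$.
Since $\KL_\delta\le\KL$, the claim is then trivial unless $r_0\le r<n$, which we assume.

Let $K_t$ be the average of $\KL(p_T\|q_T)$ over sets of size $t$.
Let $J_t=\|w_t\|^2$ for the sequence (\ref{eq:w}).
The chain rule gives
\begin{align*}
K_{t+1}-K_t=\frac1{n-t}\,\E\sum_{i\notin T}\KL\big(p_i^{Y_t}\,\big\|\,q_i^{Y_t}\big).
\end{align*}
For $a,b\in[1/B,B]$, Taylor's theorem shows that $(a-b)^2/(2B)\le a\log(a/b)-a+b\le B(a-b)^2$.
Therefore
\begin{align}
\frac{J_t}{2B(n-t)}\le K_{t+1}-K_t\le\frac{BJ_t}{n-t}.
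\label{eq:chain}
\end{align}
In particular, $J_u\le2BnK_r$ for $u<r$.

The interval $[(1-\delta/4)n,(1-\delta/8)n]$ contains at least $\delta n/16$ integers.
The increments of $K_t$ are nonnegative and sum to $K_n$, so one of these integers $t'$ has $K_{t'+1}-K_{t'}\le16K_n/(\delta n)$.
By (\ref{eq:chain}), $J_{t'}\le8BK_n$.
For $t\le(1-\delta/2)n$, Lemmas~\ref{lem:uc} and~\ref{lem:drift} now give
\begin{align*}
K_t\le B\sum_{u<t}\frac{J_u}{n-u}\le B\Lambda\log\frac2\delta\cdot\big(8Be^{-cr}K_n+2Bn^rK_r\big).
\end{align*}
Finally, $\KL_\delta(p\|q)=\E K_{|T|}$, where $|T|$ is binomial with parameters $n$ and $1-\delta$.
By Chernoff's bound, $|T|>(1-\delta/2)n$ has probability at most $e^{-\delta n/8}\le e^{-cr}$, and on this event $K_{|T|}\le K_n$.
Since $K_n=\KL(p\|q)$ and $K_r\le\max_{|U|\le r}\KL(p_U\|q_U)$, inequality (\ref{eq:local}) holds with $C=e^{cr_0}+8B^2\Lambda\log(2/\delta)$.
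\hfill$\Box$

\paragraph{Proof of Theorem~\ref{th:main}: }
We work on the event of Lemma~\ref{lem:sample}.
Since $S^*$ meets every edge, $|\hat S|\le|S^*|$, and $|\tilde S|\le r|S^*|$ as in Section~\ref{sec:alg}.
Let $V$ be $\hat S^\comp$ or $\tilde S^\comp$, and let $U\subseteq V$ with $|U|\le r$.
Then $U$ is not an edge, so its cell distributions are within $\xi/2$.

For discrete features, this says $\TV(p_U,q_U)\le\xi/2$.
For real-valued features, (A3) passes to marginals by integration, so $p_U$ varies by a factor of at most $B^{r/A}$ on each cell.
Replacing $p_U$ by its cell averages therefore moves it by at most $(B^{r/A}-1)/2\le r\log B/A\le\xi/4$ in total variation.
The same holds for $q_U$.
In both cases, $\TV(p_U,q_U)\le\xi$.

By (A2) and the chain rule for densities, $p_U$ and $q_U$ lie in $[B^{-r},B^r]$.
Hence
\begin{align*}
\KL(p_U\|q_U)\le\int\frac{(p_U-q_U)^2}{q_U}\le2B^{2r}\xi .
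\end{align*}
Likewise, $p/q=p(\bm{x}_{S^*}\mid\bm{x}_{{S^*}^\comp})/q(\bm{x}_{S^*}\mid\bm{x}_{{S^*}^\comp})\le B^{2s}$, so $\KL(p_V\|q_V)\le\KL(p\|q)\le2s\log B$.
Since $p_V,q_V\in\cW(\kappa,B)$, Theorem~\ref{th:local} and (\ref{eq:par}) give
\begin{align*}
\KL_\delta(p_V\|q_V)\le2Cs\,e^{-cr}\log B+2C(B^2D)^r\xi\le2\epsilon^2 .
\end{align*}
Pinsker's inequality yields $\TV_\delta(p_V,q_V)\le\epsilon$.

The failure probability is at most $\alpha$ once $M\ge2\tau^{-2}\log(4(DA)^r/\alpha)$.
We have $r=O(\log(s/\epsilon))$ and $\epsilon^{-2}\le e^{cr}$, so $1/\xi=D^{O(r)}$.
Thus $1/\tau=D^{O(r)}$ for discrete features.
For real-valued features, $A=D^{O(r)}$ and $1/\tau=D^{O(r^2)}$.
\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor:exact}: }
If $\epsilon<\eta$, then $S^*$ is the only set that satisfies (\ref{eq:goal}).
\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor:noise}: }
On one feature, the noise maps a signed density $f$ to $(1-\delta)f+\delta\int f\,d\lambda$.
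This map has an inverse whose norm on $L^1$ is at most $(1+\delta)/(1-\delta)\le3$.
The noise commutes with marginalization and with averaging over cells.
Consequently, $p^\circ$ and $q^\circ$ agree outside $S^*$.
Moreover, on the event of Lemma~\ref{lem:sample} with threshold $\tau/3^r$, their cell distributions on any non-edge of size at most $r$ are within $\xi/2$.
The proof of Theorem~\ref{th:main} then gives $\TV_\delta(p_V^\circ,q_V^\circ)\le\epsilon$.
A noisy sample can be generated from a sample after dropout by filling the gaps with draws from $\lambda$.
Hence $\TV(p_V,q_V)\le\TV_\delta(p_V^\circ,q_V^\circ)$.
\hfill$\Box$

\paragraph{Proof of Theorem~\ref{th:lower}: }
We use Gaussian concentration \citep[Chapter~5]{blm2013}.
If $\phi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\E e^{\theta(\phi-\E\phi)}\le e^{\theta^2L^2/2}$ for all real $\theta$.
In particular, $\Var(\phi)\le L^2$ and $\Pr(\phi\le\E\phi-u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.
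We take $\epsilon_0=10^{-7}$ and $D$ sufficiently large.

\emph{Construction for (a).}
Put
\begin{align*}
s'=\min\{s,\lfloor\sqrt D\rfloor\},\quad
g=\lfloor D^{1/8}\rfloor,\quad
r=\Big\lfloor\min\Big\{\frac{\log(s'/\epsilon)}{4\delta},\frac{D^{1/8}}2\Big\}\Big\rfloor\ge8,\quad
m=g^r .
\end{align*}
Form $b=\lfloor D^{3/4}\rfloor$ disjoint blocks.
Each has one label and $r$ groups of $g$ context features, which is at most $D^{1/4}$ features.
In a block, let $\chi_1,\ldots,\chi_m$ be the monomials that contain one feature from each group.
For $\bm{z}\in\mathbb{R}^m$, define
\begin{align*}
G_{\bm{z}}=m^{-1/2}\sum_{j=1}^mz_j\chi_j,\qquad f_{\bm{z}}=\sin G_{\bm{z}} .
\end{align*}
In $L^2$ of the uniform distribution, $\|f_{\bm{z}}-f_{\bm{z}'}\|\le m^{-1/2}|\bm{z}-\bm{z}'|$.
Let $p$ be uniform.
To draw $q$, choose $s'$ blocks uniformly at random, and perturb each by $f_{\bm{z}}$ with its own independent standard Gaussian $\bm{z}$.
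By Lemma~\ref{lem:block}, $p,q\in\cW(3,2)$ and $|S^*|\le s'$.

\emph{The change is large.}
At each point, $G_{\bm{z}}$ is a standard Gaussian variable $Z$, and $\E[Z\sin Z]=e^{-1/2}$.
Since $\langle f_{\bm{z}},G_{\bm{z}}\rangle\le W_r(f_{\bm{z}})^{1/2}\|G_{\bm{z}}\|$ and $\E\|G_{\bm{z}}\|^2=1$, the Cauchy--Schwarz inequality gives $\E W_r(f_{\bm{z}})\ge1/e$.
The function $W_r(f_{\bm{z}})^{1/2}$ is $m^{-1/2}$-Lipschitz in $\bm{z}$, so its mean is at least $(1/e-1/m)^{1/2}\ge0.6$.
Hence all perturbed blocks have $W_r\ge1/4$, except with probability $s'e^{-m/200}\le0.01$.

On this event, let $S$ be disjoint from at least half of the perturbed blocks.
The choice of $r$ gives $s'(1-\delta)^{r+1}\ge\frac12s'e^{-2\delta r}\ge\frac12\sqrt\epsilon$.
By Lemma~\ref{lem:block},
\begin{align}
\TV_\delta(p_{S^\comp},q_{S^\comp})\ge1-\exp(-\sqrt\epsilon/640)>\epsilon .
\label{eq:far}
\end{align}

\emph{The change is undetectable.}
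Fix the chosen blocks.
Let $\mathcal{L}$ be the likelihood ratio of the $M$ samples from $q$, averaged over the Gaussian vectors, with respect to uniform samples.
It factorizes over blocks, and
\begin{align*}
\E_p\mathcal{L}^2=\Big(\E_{\bm{z},\bm{z}'}\big(1+\tfrac14\langle f_{\bm{z}},f_{\bm{z}'}\rangle\big)^M\Big)^{s'}
\le\Big(\E_{\bm{z},\bm{z}'}\,e^{M\langle f_{\bm{z}},f_{\bm{z}'}\rangle/4}\Big)^{s'}
\le\exp\Big(\frac{s'M^2}{32m}\Big).
\end{align*}
The last step holds because, for fixed $\bm{z}'$, the inner product is odd and $m^{-1/2}$-Lipschitz in $\bm{z}$.
Suppose that $M\le\frac14\sqrt{m/s'}$.
Then the averaged law of the data is within $\frac12(e^{1/512}-1)^{1/2}\le0.03$ of the uniform law in total variation.

On uniform data, the output $S$ is independent of the chosen blocks.
By Markov's inequality, the event that $|S|\le D^{2/3}$ and $S$ meets more than half of them has probability at most $2D^{2/3}/b\le0.01$.
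On the actual data, its probability is thus at most $0.04$.
Success requires $|S|\le D^{1/6}s'\le D^{2/3}$.
By (\ref{eq:far}), the probability of success, averaged over $q$, is at most $0.05$.
A successful estimator therefore needs
\begin{align*}
M>\tfrac14\sqrt{m/s'}\ge\tfrac14g^{r/2}D^{-1/4}\ge D^{r/40},
\end{align*}
where we used $r\ge8$.
Since $\log(s'/\epsilon)\ge\frac13\log(s/\epsilon)$, part (a) follows.

\emph{Part (b).}
Use the same construction with $s'=1$, $g=2$ and $r=\lfloor D^{1/8}\rfloor$.
Under both $p$ and $q$, hide each context bit, and observe in its place $\lceil C_1\log D\rceil$ copies, each flipped independently with probability $1/4$.
A block still has at most $D^{1/4}$ features.
Given the hidden bits, the features are independent with densities in $[1/2,3/2]$, so (A2) holds with $B=2$.

For a large absolute constant $C_1$, majority votes among the copies that survive dropout recover all hidden bits of a block, except with probability $1/D$.
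If $W_r(f)\ge1/4$, the original block is at total variation $\frac14\E|f|\ge\frac14\E f^2\ge1/16$ from uniform.
The label survives with probability at least $1/2$.
Any $S$ that misses the perturbed block thus leaves $\TV_\delta\ge1/32-2/D>\epsilon$.
The new data are a randomized function of the old data, so the bound on detectability still holds.
We conclude as before that $M>\frac14\,2^{r/2}$.
\hfill$\Box$

\paragraph{Proof of Theorem~\ref{th:arb}: }
Take $\beta=0$ in Lemma~\ref{lem:uc}, so that $\Lambda=1$, and set
\begin{align*}
r'=\Big\lceil\max\Big\{r_0,\ \frac1c\log\frac{4A^s}{\epsilon^2}\Big\}\Big\rceil,\quad
r=r'+s,\quad
\xi=\frac{\epsilon^2}{4A^sD^{r'}},\quad
\tau=\frac{\xi}{(2A)^r}.
\end{align*}
On the event of Lemma~\ref{lem:sample}, $|\hat S|\le|S^*|$, and $\TV(p_U,q_U)\le\xi$ for all $U\subseteq V:=\hat S^\comp$ with $|U|\le r$.
Put $R=V\cap S^*$, $n=|V\setminus S^*|$ and $\mu=p_{V\setminus S^*}=q_{V\setminus S^*}$.
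If $n\le r'$, then $|V|\le r$ and we are done.

Otherwise, define
\begin{align*}
w_t(y)=\big({\Pr}_p(\bm{x}_R=\bm{a}\mid y)-{\Pr}_q(\bm{x}_R=\bm{a}\mid y)\big)_{\bm{a}\in\cX^R},
\end{align*}
with the Euclidean norm.
This is an exact martingale under $\mu$, and $\mu$ satisfies (A1).
Let $d_t$ be the average of $\TV(p_{T\cup R},q_{T\cup R})$ over $T\subseteq V\setminus S^*$ of size $t$.
Then $2d_t$ is the expected $\ell_1$-norm of $w_t$, whose entries lie in $[-1,1]$.
Hence $\|w_t\|^2\le2d_t\le A^{s/2}\|w_t\|$.
We have $d_t\le1$ for all $t$, and $d_u\le\xi$ for $u<r'$.
For $t\le(1-\delta/2)n$, Lemma~\ref{lem:uc} with order $r'$ gives
\begin{align*}
d_t\le\tfrac12A^{s/2}\big(2e^{-cr'}+2D^{r'}\xi\big)^{1/2}\le\epsilon/2 .
\end{align*}
Exempting $R$ from dropout can only increase the distance.
Therefore $\TV_\delta(p_V,q_V)\le\epsilon/2+e^{-\delta n/8}\le\epsilon$.
The sample size follows from Lemma~\ref{lem:sample}.
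\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:order}: }
Apply Lemma~\ref{lem:block} to $s$ blocks in which $f$ is the product of $r$ context features, so that $W_r(f)=1$.
A marginal of $q$ is uniform exactly when it contains no whole block.
Hence $|S^*|=s$, and all marginals of order $r$ agree.
\hfill$\Box$

\end{document}
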